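\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=0.9in]{geometry}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\d{{\rm d}}
\def\F{{\mathcal F}}
\def\L{{\rm L}}

\begin{document}

\title{{\bf A Short Proof of Second Order Efficiency\\ for a Poisson Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean function of a periodic Poisson process is estimated from $n$ periods under integrated squared loss. Gasparyan stated the exact second order term of the maximal risk of a Pinsker type estimator over a Sobolev ellipsoid. We derive this term from one risk expansion and one integral, without optimizing over filters and without a minimax lower bound. The printed statement needs corrections, which we give. The same proof covers the original estimator on the ellipsoid of its basis, and a trend-adjusted estimator on the periodic Sobolev class. A separate argument shows that the constant is minimax for the periodic class when the mean count per period is bounded from below rather than known.
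\end{abstract}

\textbf{MSC2010 numbers:} 62G05, 62M05

\textbf{Keywords:} Poisson process, mean function, second order efficiency, Pinsker filter.

\section{Introduction}

Many estimators of the mean function of a periodic Poisson process have, to first order, the same mean integrated squared error (MISE) as the empirical mean function, and this first order term is optimal (Kutoyants \cite{K}). To choose among them one looks at the next term of the risk. Golubev and Levit \cite{GL} did this for distribution functions, building on Pinsker's work \cite{P}. Results of the same kind were obtained by Golubev and H\"ardle \cite{GH} for partial linear models and by Dalalyan and Kutoyants \cite{DK} for ergodic diffusions. The Poisson case is due to Gasparyan \cite{G}, whose theorem gives the limit $-\Pi$ of the normalized maximal excess risk of an explicit estimator. His proof bounds the risk from above by optimizing over a family of filters. It takes the opposite inequality from a minimax lower bound, whose proof is left to the companion paper \cite{GK}.

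We obtain both inequalities at once. After normalization, the variance saved by smoothing is a Riemann sum that does not depend on the unknown function, and the squared bias increases to the squared Sobolev seminorm of that function. The limit can then be read off. The Fourier expansion of the risk and the Cauchy--Schwarz bound for its remainder are taken over from \cite{G}. What we remove is the optimization and the dependence on \cite{GK}.

Read literally, the theorem of \cite{G} is false: its bandwidth has a superfluous factor, and its basis does not match its function class. The mismatch can be repaired by keeping either the estimator or the class, and we prove both versions, for every integer $m>1$ and with the same constant $\Pi$. The lower bound quoted in \cite{G} also needs a correction. We prove a corrected version in Section 5, which is not used in the proof of the theorem.

\section{Auxiliary Results}

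We observe $n$ periods $X_1,\dots,X_n$ of a Poisson process with $\tau$-periodic intensity $\lambda$. These are independent Poisson processes on $[0,\tau]$ with mean function $\Lambda(t)=\int_0^t\lambda(s)\d s$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\L_2[0,\tau]$. Integrals without limits are over $[0,\tau]$. For bounded $f,g$, the empirical mean function $\hat\Lambda_n=n^{-1}\sum_jX_j$ satisfies
\begin{equation}\label{cov}
\Ex_\Lambda\int f\,\d\hat\Lambda_n=\langle f,\lambda\rangle,\qquad
{\rm Cov}_\Lambda\Big(\int f\,\d\hat\Lambda_n,\int g\,\d\hat\Lambda_n\Big)=\frac1n\langle fg,\lambda\rangle .
\end{equation}
In particular its MISE is $n^{-1}\int\Lambda$. The excess risk of an estimator $\bar\Lambda_n$ is therefore
$$
\Delta_n(\bar\Lambda_n,\Lambda)=\Ex_\Lambda\|\bar\Lambda_n-\Lambda\|^2-\frac1n\int\Lambda(t)\d t .
$$

We use two orthonormal bases, each consisting of $\phi_0=\tau^{-1/2}$ and functions $\phi_l$, $l\ge1$:
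\begin{align*}
\text{(C)}\quad&\phi_l(t)=\sqrt{2/\tau}\cos\omega_lt, &&\omega_l=\pi l/\tau;\\
\text{(P)}\quad&\phi_{2k-1}(t)=\sqrt{2/\tau}\sin\omega_{2k}t,\quad \phi_{2k}(t)=\sqrt{2/\tau}\cos\omega_{2k}t, &&\omega_{2k-1}=\omega_{2k}=2\pi k/\tau .
\end{align*}
Sums over $l$ start at $l=1$. In both cases put
$$
e_l=\frac{\phi_l'}{\omega_l},\qquad \theta_l=\frac1{\omega_l}\int e_l\,\d\Lambda,\qquad \hat\theta_l=\frac1{\omega_l}\int e_l\,\d\hat\Lambda_n .
$$
Since $e_l'=-\omega_l\phi_l$, every function $F$ of bounded variation with $F(0)=0$ satisfies
\begin{equation}\label{parts}
\langle F,\phi_l\rangle=\frac1{\omega_l}\int\big(e_l-e_l(\tau)\big)\,\d F .
\end{equation}
Thus the $\theta_l$ are the Fourier coefficients of $\Lambda$ in case (C), where $e_l(\tau)=0$, and of $\Lambda(t)-t\Lambda(\tau)/\tau$ in case (P). The $\hat\theta_l$ are related to $\hat\Lambda_n$ in the same way.

Finally, let $f$ be integrable and of bounded variation on $[0,\infty)$. Its Riemann sum with step $\delta$ differs from its integral by at most $\delta$ times its total variation. Hence, for both bases,
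\begin{equation}\label{riem}
\sum_l f(h\omega_l)=\frac{\tau}{\pi h}\int_0^\infty f(x)\d x+O(1),\qquad h\to0 .
\end{equation}

\section{Main Result}

Fix an integer $m>1$ and $R,S>0$. Consider the following classes of mean functions.
\begin{itemize}
\item $\F^{cos}_m(R,S)$: here $\Lambda(\tau)=S$, and $\sum_l\omega_l^{2m}\theta_l^2\le R$ in the basis (C). The proof in \cite{G} works with this ellipsoid. We assume that it is non-empty; it contains $S(1-\cos(\pi t/\tau))/2$ once $R\ge\tau S^2(\pi/\tau)^{2m}/8$.
\item $\F^{per}_m(R,S)$: here $\Lambda(\tau)=S$, the intensity lies in the $\tau$-periodic Sobolev space $H^{m-1}$, and $\|\Lambda^{(m)}\|^2\le R$. This is the class defined in \cite{G}.
\item $\F^{+}_m(R,S)=\bigcup_{s\ge S}\F^{per}_m(R,s)$.
\end{itemize}
The first class is always paired with the basis (C), and the other two with (P). Termwise differentiation then gives, in all three classes,
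\begin{equation}\label{sob}
\|\Lambda^{(m)}\|^2=\sum_l\omega_l^{2m}\theta_l^2\le R,\qquad
\|\lambda'\|^2=\sum_l\omega_l^4\theta_l^2\le\omega_1^{4-2m}R .
\end{equation}
Define $\mu$, the bandwidth $h=h_n$ and the constant $\Pi$ by
\begin{equation}\label{h}
\mu=\frac{m}{(m-1)(2m-1)},\qquad h^{2m-1}=\frac{S\mu}{\pi Rn},\qquad
\Pi=(2m-1)R\Big(\frac{S\mu}{\pi R}\Big)^{\frac{2m}{2m-1}} .
\end{equation}
Note that $\Pi n^{-\frac{2m}{2m-1}}=(2m-1)Rh^{2m}$.

\begin{proposition*}
Every sequence of estimators $\bar\Lambda_n$ satisfies
$$
\varliminf_{n\to\infty}\ \sup_{\Lambda\in\F_m^+(R,S)}n^{\frac{2m}{2m-1}}\Delta_n(\bar\Lambda_n,\Lambda)\ge-\Pi .
$$
\end{proposition*}

Let $q(x)=\min(1,x^m)$ and $q_l=q(h\omega_l)$. The estimator is
$$
\Lambda_n^\ast=\hat\Lambda_n-\sum_lq_l\hat\theta_l\phi_l ,
$$
with convergence in $\L_2[0,\tau]$. In case (C) it equals
$$
\langle\hat\Lambda_n,\phi_0\rangle\phi_0+\sum_l\big(1-\omega_l^mh^m\big)_+\langle\hat\Lambda_n,\phi_l\rangle\phi_l ,
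$$
which is the estimator of \cite{G} with $\alpha_n^\ast=h^m$. In case (P) the same filter is applied to $\hat\Lambda_n$ with its linear trend removed, and the trend is then restored. As we recall it, the earlier journal version of \cite{G} also uses the basis (P) with a trend correction, so we claim no novelty for this variant.

\begin{theorem*}
Let $\F$ be any of the three classes, and let $\Lambda_n^\ast$ be built on the corresponding basis. Then
$$
\lim_{n\to\infty}\ \sup_{\Lambda\in\F}\ n^{\frac{2m}{2m-1}}\left(\int_0^\tau\Ex_\Lambda\big(\Lambda_n^\ast(t)-\Lambda(t)\big)^2\d t-\frac1n\int_0^\tau\Lambda(t)\d t\right)=-\Pi .
$$
\end{theorem*}

Section 6 shows that each departure from the wording of \cite{G} is needed.

\section{The Proof}

Constants in $O(\cdot)$ depend only on $m,R,S,\tau$. Expand the square in $\|(\hat\Lambda_n-\Lambda)-\sum_lq_l\hat\theta_l\phi_l\|^2$ and apply \eqref{cov} and \eqref{parts}:
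\begin{align*}
\Delta_n(\Lambda_n^\ast,\Lambda)
&=\sum_lq_l^2\,\Ex_\Lambda\hat\theta_l^2-2\sum_lq_l\,\Ex_\Lambda\big[\hat\theta_l\langle\hat\Lambda_n-\Lambda,\phi_l\rangle\big]\\
&=\sum_lq_l^2\theta_l^2-\frac1n\sum_l\frac{2q_l-q_l^2}{\omega_l^2}\langle e_l^2,\lambda\rangle+\frac2n\sum_l\frac{q_l}{\omega_l^2}\,e_l(\tau)\langle e_l,\lambda\rangle .
\end{align*}
For $k\ge1$ put
$$
\gamma_k=\frac1\tau\int\lambda(t)\cos\frac{2\pi kt}\tau\,\d t=-\frac1{2\pi k}\int\lambda'(t)\sin\frac{2\pi kt}\tau\,\d t .
$$
By the Cauchy--Schwarz and Bessel inequalities and \eqref{sob}, $\sum_k|\gamma_k|=O(1)$. Each number $\langle e_l^2,\lambda\rangle-\Lambda(\tau)/\tau$ has the form $\pm\gamma_k$, and each $e_l(\tau)\langle e_l,\lambda\rangle$ is $0$ or has the form $2\gamma_k$. In either family a given $k$ occurs at most twice. Since $q_l\le h^2\omega_l^2$, we get
\begin{equation}\label{exp}
\Delta_n(\Lambda_n^\ast,\Lambda)=\sum_lq_l^2\theta_l^2-\frac{\Lambda(\tau)h^2}{\tau n}\sum_lg(h\omega_l)+O\Big(\frac{h^2}n\Big),\qquad g(x)=\frac{2q(x)-q(x)^2}{x^2}.
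\end{equation}
Here $\int_0^\infty g=\frac2{m-1}-\frac1{2m-1}+1=2m\mu$. So \eqref{riem} and \eqref{h} turn \eqref{exp} into
\begin{equation}\label{key}
h^{-2m}\Delta_n(\Lambda_n^\ast,\Lambda)=\sum_l\min(\omega_l,h^{-1})^{2m}\theta_l^2-\frac{\Lambda(\tau)}S\big(2mR+O(h)\big)+O(h).
\end{equation}

By \eqref{sob} the sum in \eqref{key} is at most $R$, and $\Lambda(\tau)\ge S$. Hence the right-hand side is at most $-(2m-1)R+O(h)$, uniformly on $\F$. For a fixed $\Lambda$ the sum increases to $\|\Lambda^{(m)}\|^2$ as $h\downarrow0$. Hence the right-hand side tends to $-(2m-1)R$ at any $\Lambda\in\F$ with $\Lambda(\tau)=S$ and $\|\Lambda^{(m)}\|^2=R$.

Such a $\Lambda$ exists. Take $\Lambda_0\in\F$ with $\Lambda_0(\tau)=S$. Let $\Lambda_1$ have as intensity a smooth bump of mass $S$ inside $(0,\tau)$, so narrow that $\|\Lambda_1^{(m)}\|^2>R$. Every point of the segment from $\Lambda_0$ to $\Lambda_1$ meets the conditions defining $\F$ with some finite radius in place of $R$. By continuity, one of these points has $\|\Lambda^{(m)}\|^2=R$.

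Thus $h^{-2m}\sup_\F\Delta_n(\Lambda_n^\ast,\Lambda)\to-(2m-1)R$, which by \eqref{h} is the theorem.\qed

\section{The Lower Bound}

We prove the Proposition by the van Trees method (Gill and Levit \cite{GiL}), as do \cite{GL} and, according to \cite{G}, the paper \cite{GK}, which we have not consulted. The prior variances are Pinsker's \cite{P}. We put the Gaussian prior on $\log\lambda$, as in a log Gaussian Cox process \cite{MSW}. Then the intensity is automatically positive and the mean Fisher information can be computed exactly.

\medskip\noindent\textit{The prior.} Use the basis (P), fix $c>1$, and put
$$
b=\frac{cS}\tau,\quad p_l=q(ch\omega_l),\quad v_l=\frac{1-p_l}{nbp_l},\quad \rho^2=\frac{h^{-3/2}}n,\quad
w=\sum_{l\le L}\frac{\phi_l(0)}{\omega_l}e_l,
$$
where $L=h^{-1}\log(1/h)$. Only finitely many $v_l$ are non-zero. Let $\zeta=((\zeta_l)_{v_l>0},\zeta',\zeta'')$ be a standard Gaussian vector, and set
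$$
\xi=\sum_l\sqrt{v_l}\,\zeta_le_l+\rho\zeta'+\rho\zeta''w,\qquad \lambda(s)=b\exp\Big(\xi(s)-\tfrac12\Ex\xi(s)^2\Big).
$$
Then $\Ex\lambda(s)=b$ for every $s$. Here $\Ex$ averages over both the prior and the data, and constants may now depend on $c$. Let $\bar\Lambda_n$ be, for the moment, an estimator with values in $[0,2cS]$.

\medskip\noindent\textit{The Bayes risk.} With respect to Lebesgue measure times the unit rate Poisson law, the joint density of $\zeta$ and the data is proportional to
$$
\exp\Big(-\frac{|\zeta|^2}2+n\int\log\lambda\,\d\hat\Lambda_n-n\int\lambda\Big)
$$
(see \cite[Chapter 1]{K}). Let $a$ be a non-random vector and let $u$ be the function $\xi$ obtained for $\zeta=a$. The logarithmic derivative of the density in the direction $a$ is
$$
Z=n\int u\,\d(\hat\Lambda_n-\Lambda)-a\cdot\zeta .
$$
By \eqref{cov}, $\Ex Z^2=nb\|u\|^2+|a|^2$. For fixed data the density has Gaussian decay in $\zeta$, so integration by parts gives
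$$
\Ex\big[(\bar\Lambda_n(t)-\Lambda(t))Z\big]=\Ex\int_0^tu\lambda=b\int_0^tu .
$$
The inequality $y^2\ge2yz-z^2$ with $z=Z/n$, together with $\Ex\Lambda(t)=bt$, now yields
\begin{equation}\label{vt}
\Ex\big(\bar\Lambda_n(t)-\Lambda(t)\big)^2-\frac1n\Ex\Lambda(t)\ge-\frac bn\|1_{[0,t]}-u\|^2-\frac{|a|^2}{n^2}.
\end{equation}

We have $1_{[0,t]}=t/\tau+\sum_l\omega_l^{-1}(\phi_l(t)-\phi_l(0))e_l$. Choose $a=a(t)$ with coordinates $a_l=(1-p_l)\phi_l(t)/(\omega_l\sqrt{v_l})$, $a'=t/(\tau\rho)$ and $a''=-1/\rho$. Then
$$
1_{[0,t]}-u=\sum_l\frac{p_l\phi_l(t)}{\omega_l}e_l-\sum_{l>L}\frac{\phi_l(0)}{\omega_l}e_l .
$$
Since $\int\phi_l=0$ and $\|\phi_l\|=1$, it follows that
$$
\int\|1_{[0,t]}-u\|^2\d t=\sum_l\frac{p_l^2}{\omega_l^2}+O(L^{-1}),\qquad
\int|a(t)|^2\d t\le nb\sum_l\frac{p_l(1-p_l)}{\omega_l^2}+\frac{2\tau}{\rho^2}.
$$
Integrate \eqref{vt} in $t$ and apply \eqref{riem} to $q(x)/x^2$, whose integral is $(2m-1)\mu$:
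\begin{equation}\label{bayes}
\Ex\Delta_n(\bar\Lambda_n,\Lambda)\ge-\frac bn\sum_l\frac{p_l}{\omega_l^2}-o\Big(\frac hn\Big)=-\big(c^2(2m-1)R+o(1)\big)h^{2m}.
\end{equation}

\medskip\noindent\textit{The prior concentrates on the class.} As $1/n\asymp h^{2m-1}$, we have
$$
\sum_lv_l=O(h^{m-1}),\qquad \rho^2\|w^{(m-1)}\|^2=O(\rho^2L^{2m-3})=O(h^{1/3}).
$$
Moreover $\omega_l^{2m-2}v_l=(ch)^{2-2m}(nb)^{-1}f(ch\omega_l)=O(h)$, where $f(x)=x^{m-2}(1-x^m)_+$ has integral $\mu$. Therefore, by \eqref{riem} and \eqref{h},
$$
\Ex\|\xi\|^2=O(h),\qquad b^2\,\Ex\|\xi^{(m-1)}\|^2\to c^{2-2m}R<R .
$$
By the same bounds, $\|\xi\|$ and $\|\xi^{(m-1)}\|$ are $O(h^{1/6})$-Lipschitz functions of $\zeta$. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $x$ with probability at most $e^{-x^2/2\ell^2}$ \cite[Theorem 5.6]{BLM}. Let $A$ be the event that neither norm exceeds its mean by more than $h^{1/12}$. Then $\Pb(A^c)$ is smaller than any power of $h$.

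The function $\Ex\xi^2=\tau^{-1}\sum_lv_l+\rho^2+(\rho w)^2$ tends to zero in $H^{m-1}$, because this space is an algebra. So, uniformly on $A$, the function $\eta=\log(\lambda/b)$ satisfies
$$
\|\eta\|=o(1),\qquad b\|\eta^{(m-1)}\|\le c^{1-m}\sqrt R+o(1).
$$
Splitting its Fourier series at frequency $K\ge1$ gives, for $j\le m-2$,
$$
\sup|\eta^{(j)}|\le C\big(K^m\|\eta\|+K^{-1/2}\|\eta^{(m-1)}\|\big).
$$
Since $K$ is arbitrary, $\eta,\dots,\eta^{(m-2)}$ tend to zero uniformly. By the chain rule $\lambda^{(m-1)}=\lambda(\eta^{(m-1)}+Q)$, where $Q$ is a polynomial in $\eta',\dots,\eta^{(m-2)}$ without constant term. Hence $\lambda\to b$ uniformly and $\|\lambda^{(m-1)}\|\le c^{1-m}\sqrt R+o(1)$. For large $n$, therefore, on $A$ we have $\Lambda\in\F_m^+(R,S)$ and $\Lambda(\tau)\le2cS$.

\medskip\noindent\textit{Conclusion.} Truncating an arbitrary estimator to $[0,2cS]$ does not increase its risk on $A$. After truncation $|\Delta_n|\le C(1+\Lambda(\tau)^2)$, while
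$$
\Ex\Lambda(\tau)^4\le\tau^3b^4\int e^{6\Ex\xi(s)^2}\d s=O(1).
$$
By the Cauchy--Schwarz inequality, $A^c$ contributes $o(h^{2m})$ to the left-hand side of \eqref{bayes}. So for every estimator $\Pb(A)\sup_{\F_m^+}\Delta_n\ge-(c^2(2m-1)R+o(1))h^{2m}$. Let $n\to\infty$ and then $c\downarrow1$.\qed

\section{The Corrections}

\textit{The bandwidth.} In \cite{G} a factor $1/\tau$ is lost in the variance of the empirical coefficients. As a result, the printed $\alpha_n^\ast$ is $(ch)^m$ with $c=\tau^{1/(2m-1)}$. With bandwidth $ch$, the proof in Section 4 gives the limit $\Pi\,(c^{2m}-2mc)/(2m-1)$. This equals $-\Pi$ only for $c=1$.

\medskip\noindent\textit{The class.} The lemma of \cite{G} identifies $\F_m^{per}(R,S)$ with $\F_m^{cos}(R,S)$. However, $\Lambda(t)=St/\tau$ lies in the first class, and its cosine coefficients have exact order $l^{-2}$ for odd $l$. For the cosine estimator at this $\Lambda$, formula \eqref{exp} still holds, since $\lambda'=0$. Its first term is at least of order $h^3$ and the others are $O(h^{2m})$. The normalized excess risk thus tends to $+\infty$, so the basis has to match the class.

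\medskip\noindent\textit{The lower bound.} In \cite{G} the Proposition is stated with $\Lambda(\tau)=S$. Under this constraint the intensities are uniformly bounded, by \eqref{sob}, so $\Lambda\ge2S/3$ on some fixed interval $[\tau-\delta,\tau]$. On that interval replace $\hat\Lambda_n(t)$ by $S-\hat\Lambda_n(\tau)+\hat\Lambda_n(t)$. This is unbiased, with variance $(S-\Lambda(t))/n$. The resulting estimator has $\Delta_n\le-S\delta/(3n)$ on the whole class, and its normalized excess risk tends to $-\infty$. So the minimax bound fails on $\F_m^{cos}$ and $\F_m^{per}$, although the limit in the Theorem holds there. On $\F_m^+(R,S)$ both statements hold, and $\Lambda_n^\ast$ is second order asymptotically efficient.

\end{document}
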